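\documentclass[aps,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{bm,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\crk}{crk}

\begin{document}

\title{Optimal Qubit Separations Between Quantum Learning Models for Classification and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parametrized quantum circuits give rise to linear, kernel and data re-uploading models. Jerbi \emph{et al.}\ separated these three families with a regression task in dimension $d$: one re-uploading qubit solves it, whereas linear models need $\Omega(d)$ qubits. For classification with constant error, their bound drops to $\Omega(\log d)$. In this work, we establish the full separation for classification, using real-valued inputs of high precision. A single re-uploading qubit learns our task exactly from $\mathcal{O}(\log d)$ samples. To beat random guessing by a constant, linear classifiers need a number of qubits linear in $d$, with a coefficient arbitrarily close to the optimal value $1/2$, and kernel classifiers within any prescribed qubit budget need exponentially many samples. For regression with observables of polynomial norm, we raise the lower bound to $(1/2-o(1))\,d\log_2 d$ qubits and give a matching construction. This determines the qubit cost of turning a re-uploading model into a linear one, for every allowed norm overhead $K\geq2$.
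\end{abstract}

\maketitle

\section{Introduction}

Qubits and training data are both scarce in near-term quantum machine learning, so it matters how economically a model uses them. Explicit and implicit (kernel) models encode an input once and predict with a linear function of the resulting state \cite{havlicek19,schuld19}. Data re-uploading models let encoding gates alternate with trainable ones \cite{perez20}.

Jerbi \emph{et al.}~\cite{jerbi23} compared these families rigorously. They showed that a re-uploading model with $D$ encoding gates has an exact linear realization, with a constant overhead in the norm of the observable, on $\mathcal{O}(D\log D)$ additional qubits. Their main separation theorem, built on Refs.~\cite{daniely20,hsu21}, concerns the regression of $d$-bit parities. It states that one re-uploading qubit learns these from $\mathcal{O}(\log d)$ samples, while linear models need about $d/4$ qubits and implicit models about $2^{d/2}$ samples.

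Two gaps remain. First, the separation relies on the squared loss. For a constant classification error, Ref.~\cite{jerbi23} obtains only $\Omega(\log d)$ qubits and asks whether more is possible. Second, the lower and upper bounds on linear realizations differ by a logarithmic factor. Bounds on programmable processors \cite{yang20,he25} do not close this gap, since reproducing a channel is more demanding than reproducing an expectation value.

Previous works explain why the first gap is difficult. Strong lower bounds on the dimension of linear classifiers are known when no error is allowed \cite{forster02}. With errors, a superpolynomial bound for an explicit class on $d$ bits would imply superpolynomial lower bounds for depth-two threshold circuits \cite{alman17,kamath20}. Parities are known to require dimension $\Omega(d)$, and dimension $d^{\mathcal{O}(\sqrt d)}$ suffices \cite{alman17,bindua26}, so they cannot give a linear qubit bound. Counting arguments give strong bounds for non-explicit classes \cite{bindua26}, but these classes do not come with small circuits. Wunderlich \cite{wunderlich26} recently showed that classifying parities in dimension $r$ with integer scores bounded by $U$ requires $\log(2+r)\log(2+U)=\Omega(\sqrt d)$, and left unrestricted scores open.

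In this work, we address both gaps by using real-valued inputs, which rotation gates accept natively. For classification, we prove an optimal linear qubit bound against arbitrary feature encodings and observables, together with an exponential sample bound for implicit models (Theorem~\ref{thm:class}). The inputs have very high precision, which is how the circuit barrier is avoided; the question for $d$-bit inputs remains open. For regression, we prove a superlinear qubit bound with the optimal leading constant (Theorem~\ref{thm:reg}). It shows that the logarithm in the mapping of Ref.~\cite{jerbi23} is necessary.

\section{A framework for comparing quantum learning models}

We first fix the models and losses, and then give the linear realization that our regression bound will match. Throughout, $\log$ is in base $2$, $[N]=\{1,\dots,N\}$ and $\sgn 0=+1$.

\subsection{Linear quantum models}

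A feature encoding is any Borel map $\x\mapsto\rho(\x)$ from $\R^d$ to $n$-qubit states, pure or mixed. It may be tailored to the task, but does not depend on the target. A \emph{linear model} is a function $f(\x)=\Tr[\rho(\x)O]$ with $O$ Hermitian. It is \emph{explicit} if $O=V(\bt)^\dagger O'V(\bt)$ for a variational circuit $V$ and a fixed $O'$. It is \emph{implicit} if
\begin{equation}\label{eq:implicit}
f(\x)=\alpha_0+\sum_{m=1}^M\alpha_m\Tr[\rho(\x)\rho(\x^{(m)})]
\end{equation}
for training inputs $\x^{(1)},\dots,\x^{(M)}$.

A task consists of a random target $g$ and an input distribution $\mathcal{D}_g$, from which training and test inputs are drawn independently. The classification loss is $\mathcal{L}_g(f)=\Pr_{\x\sim\mathcal{D}_g}[\sgn f(\x)\neq g(\x)]$ and the regression loss is $\mathcal{L}_g(f)=\E_{\x\sim\mathcal{D}_g}(f(\x)-g(\x))^2$. The \emph{average error} of a linear and of an implicit model is, respectively,
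\begin{equation}\label{eq:error}
\varepsilon=\E_g\inf_O\mathcal{L}_g(f),\qquad
\varepsilon=\E_g\,\E_{\x^{(1)},\dots,\x^{(M)}}\inf_{\bm\alpha}\mathcal{L}_g(f).
\end{equation}
Lower bounds on these quantities apply to every training procedure.

\subsection{Linear realizations of data re-uploading models}

A re-uploading model $f_{\bt}$ is the expectation value of an observable $O$ after a circuit that interleaves variational unitaries with $D$ encoding gates. As in Ref.~\cite{jerbi23}, these gates are Pauli rotations. After absorbing fixed gates into the variational ones, they take the form $R_z(h_j(\x))=e^{-\ii h_j(\x)Z/2}$. The norm of the observable governs the number of measurements needed to evaluate a model, so a useful mapping must control it.

\begin{proposition}\label{prop:map}
For every $K>1$, a re-uploading model with $D$ encoding gates is equal, for all $\x$ and $\bt$, to an explicit model with $\|O'\|_\infty\leq K\|O\|_\infty$ that uses at most
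$$\frac D2\log\Big(1+\frac{D}{\ln K}\Big)+4D$$
additional qubits.
\end{proposition}

The construction rounds each angle at random to a coarse grid and removes the bias in the observable (Appendix~\ref{app:map}). It combines the bit-string mapping of Ref.~\cite{jerbi23} with the idea of probabilistic angle interpolation \cite{koczor24}.

\section{Outperforming linear and kernel models with a single qubit}

\subsection{Learning separations for classification}

A classifier may choose the magnitude of its output freely, so orthogonality of the targets no longer limits it. We recover control of the magnitudes by presenting a parity at many length scales. The targets are parities of thresholds,
\begin{equation}\label{eq:target}
g_{\bt}(\x)=\prod_{i=1}^d\sgn(x_i-\theta_i),\qquad \bt\text{ uniform in }[0,1]^d.
\end{equation}
The inputs are $\x=\bt+\bm\xi$, with independent offsets
\begin{equation}\label{eq:noise}
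\xi_i=\begin{cases}0&\text{with probability }\kappa,\\ \pm e^{-t_i}&\text{otherwise, with a uniform sign and $t_i$ uniform in }[0,T].\end{cases}
\end{equation}
The atom at $0$ plays the role of the revealing mixture component in Refs.~\cite{daniely20,jerbi23}.

When $T$ is large, we can find a finite grid on which a given classifier performs almost as well as it does on average, and on which its answer depends only on the signs of the $x_i-\theta_i$. A classifier of dimension $r$ with this property splits the cube of signs into at most $r$ subcubes on which it is constant. Only single-point subcubes correlate with parity, so the correlation is at most $r/2^d$. Appendix~\ref{app:class} develops this into our main theorem.

\begin{thm}\label{thm:class}
Let $d,n_0\in\mathbb{N}$ and $\kappa,\gamma\in(0,1)$. For all sufficiently large $T$, to achieve an average classification error $\varepsilon<(1-\gamma)/2$ on the task of Eqs.~(\ref{eq:target}) and (\ref{eq:noise}),\\
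(i) any linear quantum model needs
$$n\geq\frac d2\log\frac{2}{1+\kappa}+\frac12\log(1-2\varepsilon-\gamma)$$
qubits,\\
(ii) any implicit quantum model on at most $n_0$ qubits needs a number $M$ of samples with
$$M+1\geq(1-2\varepsilon-\gamma)\Big(1-\frac{(1-\kappa)^2}{4}\Big)^{-d},$$
while\\
(iii) a single-qubit re-uploading model with fewer than $2d^2$ encoding gates can be trained to error zero, with probability at least $1-\delta$, from $2\lceil\kappa^{-1}\ln(2d/\delta)\rceil$ samples.
\end{thm}

For example, $\kappa=1/3$ gives $n\geq0.29\,d-\mathcal{O}(1)$ and $M=\Omega((9/8)^d)$ at constant error, against $\mathcal{O}(\log(d/\delta))$ samples for one qubit. The choice $\kappa=1/d$ gives $n\geq d/2-\mathcal{O}(1)$. This is optimal up to the additive constant, since a mixed-state encoding on $\lceil d/2\rceil$ qubits attains error zero.

The budget $n_0$ is arbitrary, for instance $2^d$, and only affects how large $T$ must be. In Ref.~\cite{jerbi23}, the sample bound is derived by treating the span of the training points as a fixed subspace. Part (ii) accounts for the dependence of this span on the target.

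\subsection{Learning separations for regression}

Dimension counting cannot give more than $\mathcal{O}(D)$ qubits, because all models with given encoding gates lie in a function space of dimension $3^D$. To go further, we use the norm of the observable. Consider the continuous analogues of parities,
\begin{equation}\label{eq:cos}
g_{\bs}(\x)=\cos(\bs\cdot\x),\qquad\bs\text{ uniform in }\{\pm1\}^d,\quad\x\text{ uniform in }[0,2\pi)^d.
\end{equation}
The zero function has error $1/2$. To do better with a bounded observable, a state must in effect retain each angle to precision $1/\sqrt d$. Appendix~\ref{app:reg} shows that this costs as many qubits as it would cost bits, to leading order.

\begin{thm}\label{thm:reg}
To achieve an average mean-squared error $\varepsilon<1/2$ on the task of Eq.~(\ref{eq:cos}),\\
(i) any linear quantum model needs $n\geq\frac{d-1}{2}+\frac12\log(1-2\varepsilon)$ qubits and, if its observables have norm at most $K\geq1$, also
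$$n\geq\frac d2\log\frac{d}{4\Lambda},\qquad\Lambda=\log\frac{32K^2}{(1-2\varepsilon)^2},$$
(ii) any implicit quantum model needs $M+1\geq2^{d-1}(1-2\varepsilon)$, while\\
(iii) a single-qubit re-uploading model with $d$ encoding gates and a Pauli observable can be trained to error zero, almost surely, from one exactly labeled sample.
\end{thm}

At constant error and for $K=\mathrm{poly}(d)$, part (i) reads $n\geq(1/2-o(1))\,d\log d$. Together with Proposition~\ref{prop:map}, it determines the cost of linear realizations.

\begin{corollary}\label{cor:map}
Let $n^*(D,K)$ be the worst-case number of additional qubits needed to map a re-uploading model with $D$ encoding gates to an equivalent explicit model with $\|O'\|_\infty\leq K\|O\|_\infty$. As $D\to\infty$, uniformly in $K\geq2$,
$$n^*(D,K)=\frac D2\log\Big(1+\frac D{\ln K}\Big)\pm\mathcal{O}(D)\quad\text{and}\quad n^*(D,K)=\Theta\Big(D\log\Big(2+\frac D{\ln K}\Big)\Big).$$
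\end{corollary}

In particular, a mapping with $\mathcal{O}(D)$ additional qubits must inflate the norm exponentially.

\section{Conclusion}

The advantage of re-uploading over linear and kernel models persists when only the sign of the output counts and errors close to $1/2$ are tolerated. For regression with observables of polynomial norm, the advantage is larger than dimension counting shows: replacing one re-uploading qubit takes $(1/2+o(1))\,D\log D$ qubits in the worst case.

\section{Discussion}

Theorem~\ref{thm:class} counts qubits, gates and samples. Like Ref.~\cite{jerbi23}, it does not count measurement precision, and here this is a real limitation. We do not estimate $T$, which comes from Ramsey arguments, and the outputs of the single-qubit classifier are extremely small. The inputs carry about $dT$ relevant bits, so no threshold-circuit lower bound follows. Theorem~\ref{thm:reg} has outputs of order one, but its one-sample learner uses exhaustive search.

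Natural next questions are how small $T$ can be, whether $\mathcal{O}(d)$ encoding gates suffice for a classification separation on one qubit, and whether such a separation holds with an input distribution that does not depend on the target.

\begin{thebibliography}{99}
\bibitem{havlicek19} V. Havl\'i\v{c}ek \emph{et al.}, Nature \textbf{567}, 209 (2019).
\bibitem{schuld19} M. Schuld and N. Killoran, Phys. Rev. Lett. \textbf{122}, 040504 (2019).
\bibitem{perez20} A. P\'erez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Quantum \textbf{4}, 226 (2020).
\bibitem{jerbi23} S. Jerbi, L. J. Fiderer, H. Poulsen Nautrup, J. M. K\"ubler, H. J. Briegel, and V. Dunjko, Quantum machine learning beyond kernel methods, arXiv:2110.13162.
\bibitem{daniely20} A. Daniely and E. Malach, Learning parities with neural networks, NeurIPS (2020).
\bibitem{hsu21} D. Hsu, Dimension lower bounds for linear approaches to function approximation (2021).
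\bibitem{yang20} Y. Yang, R. Renner, and G. Chiribella, Phys. Rev. Lett. \textbf{125}, 210501 (2020).
\bibitem{he25} E. He and Y. Yang, Resource quantification for programming low-depth quantum circuits, arXiv:2509.09642.
\bibitem{forster02} J. Forster, J. Comput. Syst. Sci. \textbf{65}, 612 (2002).
\bibitem{alman17} J. Alman and R. Williams, Probabilistic rank and matrix rigidity, arXiv:1611.05558.
\bibitem{kamath20} P. Kamath, O. Montasser, and N. Srebro, Approximate is good enough, arXiv:2003.04180.
\bibitem{bindua26} R. Bindua, H. Hatami, H. Karimi, and R. Robere, Lower bounds for approximate sign rank, arXiv:2605.01038.
\bibitem{wunderlich26} H. Wunderlich, Inner product is hard for randomized PP protocols, arXiv:2612.35214.
\bibitem{koczor24} B. Koczor, J. J. L. Morton, and S. C. Benjamin, Phys. Rev. Lett. \textbf{132}, 130602 (2024).
\bibitem{renner05} R. Renner, Security of quantum key distribution, Ph.D. thesis, ETH Z\"urich (2005).
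\bibitem{srinivasan23} S. Srinivasan and A. Yehudayoff, The discrepancy of greater-than, arXiv:2309.08703.
\bibitem{reiher25} C. Reiher, V. R\"odl, M. Sales, and M. Schacht, Relative Tur\'an densities of ordered graphs, arXiv:2501.06853.
\bibitem{alon19} N. Alon, R. Livni, M. Malliaris, and S. Moran, Private PAC learning implies finite Littlestone dimension, STOC (2019).
\bibitem{goos25} M. G\"o\"os, N. Harms, V. Imbach, and D. Sokolov, Sign-rank of $k$-Hamming distance is constant, arXiv:2506.12022.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya, \emph{Inequalities}, 2nd ed. (Cambridge, 1952).
\bibitem{grs} R. L. Graham, B. L. Rothschild, and J. H. Spencer, \emph{Ramsey Theory}, 2nd ed. (Wiley, 1990).
\bibitem{barrington89} D. A. Barrington, J. Comput. Syst. Sci. \textbf{38}, 150 (1989).
\end{thebibliography}

\appendix

\section{A mapping from data re-uploading to explicit models}\label{app:map}

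\begin{proof}[Proof of Proposition~\ref{prop:map}]
Let $N=2^p$ be the least power of two with $N\geq4\sqrt{1+D/\ln K}$, and let $\lambda=\cos(\pi/N)$. Since $-\ln\cos t\leq t^2$ on $[0,\pi/4]$, we have $\lambda^{-D}\leq e^{\pi^2D/N^2}\leq K$.

The convex hull of the $N$th roots of unity contains the disc of radius $\lambda$. So for each angle $\varphi$ there is a distribution $P_\varphi$ on the $N$ angles $y=2\pi k/N$ with $\E e^{\ii y}=\lambda e^{\ii\varphi}$. Let $c\in\{0,1\}$ be independent of $y$, with $\E(-1)^c=\lambda$. Every function $F(\varphi)=a+\operatorname{Re}(be^{\ii\varphi})$ then satisfies
$$\E[(-1)^cF(y+\pi c)]=\lambda F(\varphi).$$
The output of the circuit has this form in each of its $D$ angles. Taking independent pairs $(y_j,c_j)$ for the angles $h_j(\x)$, and multiplying the output by $\prod_j(-1)^{c_j}$, therefore gives the mean $\lambda^Df_{\bt}(\x)$.

For each gate, the feature encoding prepares the $p$-qubit state $\sum_y\sqrt{P_{h_j(\x)}(y)}\,|y\rangle$ and the qubit $\sqrt{(1+\lambda)/2}\,|0\rangle+\sqrt{(1-\lambda)/2}\,|1\rangle$. We replace the $j$th encoding gate by $p+1$ fixed rotations controlled by these qubits, with total angle $y_j+\pi c_j$. We measure $O'=\lambda^{-D}O\otimes Z^{\otimes D}$, where the $Z$'s act on the qubits $c_j$. All later gates and $O'$ are diagonal on the additional qubits, so the expectation value is $\lambda^{-D}$ times the mean above. The number of additional qubits is $D(p+1)\leq\frac D2\log(1+D/\ln K)+4D$.
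\end{proof}

\section{Learning separations for regression}\label{app:reg}

We show that an $n$-qubit encoding cannot have many large Fourier coefficients. The weighting by a reference state is borrowed from the proof of the quantum leftover hash lemma \cite{renner05}. We write $\|\cdot\|_p$ for Schatten norms.

\begin{lemma}\label{lem:fourier}
For any $n$-qubit encoding, let $c_{\bs}=\sup_{\|O\|_\infty\leq1}\E_{\x}\big[\Tr[\rho(\x)O]\,g_{\bs}(\x)\big]$. For every real $q\geq1$,
$$\E_{\bs}c_{\bs}^2\leq2\,(2^nq^{-d/2})^{1/q}.$$
\end{lemma}
\begin{proof}
Let $\bar\rho=\E\rho(\x)$, $\tau=(\bar\rho+I/2^n)/2$ and $B(\x)=\tau^{-1/4}\rho(\x)\tau^{-1/4}$. By H\"older's inequality, $\|\tau^{1/4}O\tau^{1/4}\|_2\leq\|O\|_\infty$. Cauchy--Schwarz then gives $c_{\bs}\leq\|\E_{\x}B(\x)e^{\ii\bs\cdot\x}\|_2$. Squaring and averaging over $\bs$, we get
$$\E_{\bs}c_{\bs}^2\leq\E_{\x,\x'}[k\,\Pi],\qquad k=\Tr[B(\x)B(\x')]\geq0,\quad\Pi=\prod_i|\cos(x_i-x_i')|,$$
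for independent $\x,\x'$. We have $k\leq\|\tau^{-1}\|_\infty\leq2^{n+1}$. Since $\bar\rho\leq2\tau$, we also have $\E k=\Tr[\tau^{-1/2}\bar\rho\,\tau^{-1/2}\bar\rho]\leq2$. From $\cos t\leq e^{-t^2/2}$ on $[-\pi/2,\pi/2]$, we get $\E\Pi^q\leq(2/(\pi q))^{d/2}\leq q^{-d/2}$. Hence
$$\E[k\Pi]\leq(\E k)^{1-1/q}(\E[k\Pi^q])^{1/q}\leq2\,(2^nq^{-d/2})^{1/q}.$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
If $\|O\|_\infty\leq K$, then $\E(f-g_{\bs})^2\geq\frac12-2Kc_{\bs}$. Thus $\E c_{\bs}^2\geq(1-2\varepsilon)^2/(16K^2)$, and Lemma~\ref{lem:fourier} gives $n\geq\frac d2\log q-q\Lambda$ for all $q\geq1$. Take $q=d/(2\Lambda)$. If this is below $1$, the claimed bound is negative and holds trivially.

The other lower bounds follow from the dimension argument of Refs.~\cite{hsu21,jerbi23}. Up to $\bs\mapsto-\bs$, the $\sqrt2g_{\bs}$ are $2^{d-1}$ orthonormal functions. Their squared projections on a subspace of dimension $r$ sum to at most $r$, so $\varepsilon\geq\frac12(1-r/2^{d-1})$. Linear models have $r\leq4^n$. For implicit models we condition on the training inputs, which are independent of $\bs$, and get $r\leq M+1$.

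For (iii), start in $|+\rangle$, apply $X^{b_i}R_z(x_i)X^{b_i}=R_z((-1)^{b_i}x_i)$ for $i=1,\dots,d$ with trainable bits $b_i$, and measure $X$. The output is $g_{\bs}$ with $\sigma_i=(-1)^{b_i}$. Distinct targets are distinct analytic functions, so they agree only on a null set. Almost surely, any choice of bits that fits one sample gives the target.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:map}]
The upper bounds are Proposition~\ref{prop:map}. Map the circuit just described and apply Theorem~\ref{thm:reg}(i) with $\varepsilon=0$. For $K\geq2$ we have $4\Lambda\leq41\ln K$, so $n^*+1\geq\max\{\frac{D-1}2,\frac D2\log\frac{D}{41\ln K}\}$. This gives both lower bounds.
\end{proof}

\section{Learning separations for classification}\label{app:class}

We first bound how well a matrix of low rank can predict a parity of comparisons on a finite grid. We then transfer this bound to our task, construct the re-uploading model, and deduce Theorem~\ref{thm:class}.

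Distributions spread over many scales are familiar from the discrepancy of greater-than \cite{srinivasan23} and from ordered Tur\'an problems \cite{reiher25}. Reducing to order types by Ramsey's theorem is also a standard device, see Refs.~\cite{alon19,goos25}. We use two classical results.

\emph{Hilbert's inequality} \cite{hlp}. For finite sets $A,B\subset\mathbb{Z}$, we have $\big|\sum_{a\in A,\,b\in B,\,a\neq b}(a-b)^{-1}\big|\leq\pi\sqrt{|A||B|}$.

\emph{The product Ramsey theorem} \cite{grs}. Fix $d,k,t$ and a number of colors, and let $s$ be large enough. For every coloring of the tuples $(Y_1,\dots,Y_d)$ of $k$-subsets of $[s]$, there are $t$-subsets $S_1,\dots,S_d$ such that all tuples with $Y_i\subseteq S_i$ have the same color.

\subsection{Parities of comparisons on a grid}

A pair $(a,b)$ of points of $\mathbb{Z}^d$ is \emph{generic} if $a_i\neq b_i$ for all $i$. Its \emph{type} is $z(a,b)=(\sgn(a_i-b_i))_i$. We put $\chi(z)=\prod_iz_i$, and $\E_z$ denotes the uniform average over $\{\pm1\}^d$.

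Let $\mu_N$ be the distribution on generic pairs in $[N]$ proportional to $w(a,b)=1/|a-b|$. Both types are equally likely under $\mu_N$. A \emph{ladder} of length $s$ is a sequence $b^1<a^1<b^2<\dots<b^s<a^s$. Its pairs are the $(a^j,b^l)$, which are positive for $j\geq l$ and negative for $j<l$.

\begin{lemma}\label{lem:ladder}
Fix $s\in\mathbb{N}$ and $\gamma\in(0,1)$, and let $N$ be large enough. For every function $v$ from the generic pairs in $[N]$ to $[-1,1]$, there are a ladder of length $s$ and numbers $v_\pm$ with
$$\tfrac12(v_++v_-)\geq\E_{\mu_N}v-2\gamma,$$
such that $v\geq v_+$ on all positive pairs of the ladder and $v\geq v_-$ on all its negative pairs.
\end{lemma}
\begin{proof}
For $u\in(0,1]$, let $q_\pm(u)$ be the largest $q$ with $\mu_N(v\geq q\mid\text{type}\pm)\geq u$. The mean of $q_\pm$ over $(0,1]$ is $\E[v\mid\text{type}\pm]$, and its mean over $[\gamma,1]$ is smaller by at most $2\gamma$. So for some $u\in[\gamma,1]$, the numbers $v_+=q_+(u)$ and $v_-=q_-(1+\gamma-u)$ satisfy the displayed inequality. Put
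$$P=\{(a,b):a>b,\ v\geq v_+\},\qquad Q=\{(a,b):a<b,\ v\geq v_-\},$$
and let $\bar P$ and $\bar Q$ be the remaining positive and negative pairs. For $A,B\subseteq[N]$, define
\begin{align*}
\Delta(A,B)&=w(P\cap(A\times B))-w(\bar Q\cap(A\times B)),\\
\Delta'(A,B)&=w(Q\cap(A\times B))-w(\bar P\cap(A\times B)).
\end{align*}
Let $L=1+\log N$. Call $(A,B)$ \emph{$c$-rich} for $\Delta$ if $\Delta(A,B)\geq cL|J|$ for some nonempty integer interval $J\supseteq A\cup B$, and likewise for $\Delta'$. Hilbert's inequality gives $|\Delta-\Delta'|\leq\pi|J|$. So for large $N$, a pair that is $c$-rich for one of them is $c/2$-rich for the other.

Each type has total weight $W\sim N\ln N$, and $w(P)+w(Q)\geq(1+\gamma)W$. Hence $\Delta([N],[N])\geq\gamma W$, and $([N],[N])$ is $\gamma/2$-rich for $\Delta$ when $N$ is large.

\emph{Claim.} Suppose $(A,B)$ is $c$-rich for $\Delta$ and $c^2L\geq12$. Then there are $b^*\in B$ and sets $A'\subseteq A$, $B'\subseteq B$, both strictly to the right of $b^*$, such that $A'\times\{b^*\}\subseteq P$ and $(A',B')$ is $c^2/16$-rich for $\Delta$.

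To prove this, put $S_a(k)=\Delta(\{a\},B\cap[a-k,a+k])$, so that $S_a(0)=0$. Write $t_+=\max(t,0)$. By convexity of $t\mapsto t_+^2$,
$$S_a(k)_+^2-S_a(k-1)_+^2\leq2S_a(k)_+\big(S_a(k)-S_a(k-1)\big)\leq\frac{2S_a(k)_+}{k}\,\mathbf{1}[a-k\in B,\ (a,a-k)\in P].$$
Summing over $k\leq N$ and $a\in A$, and using Cauchy--Schwarz, we obtain
$$\sum_{(a,b)\in P\cap(A\times B)}\frac{S_a(a-b)_+}{a-b}\geq\frac12\sum_{a\in A}S_a(N)_+^2\geq\frac12c^2L^2|J|.$$
There are at most $|J|$ values of $b$ and at most $L$ dyadic ranges $[\ell,2\ell)$ for $a-b$. So for some $b^*$ and $\ell$, the set
$$A'=\{a\in A:(a,b^*)\in P,\ \ell\leq a-b^*<2\ell,\ S_a(a-b^*)>0\}$$
satisfies $\sum_{a\in A'}S_a(a-b^*)\geq c^2L\ell/2$. Let $J'=(b^*,b^*+4\ell]$ and $B'=B\cap J'$. For $a\in A'$, the window $[b^*,2a-b^*]$ differs from $J'$ in at most $2\ell+1$ integers, each at distance at least $\ell$ from $a$. Thus $\Delta(\{a\},B')\geq S_a(a-b^*)-3$. As $|A'|\leq\ell$, we get $\Delta(A',B')\geq\ell(c^2L/2-3)\geq(c^2/16)L|J'|$. This proves the claim.

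Exchanging $a$ with $b$ and $P$ with $Q$ gives the same claim for $\Delta'$. It produces $a^*\in A$ and sets $A',B'$ to its right with $\{a^*\}\times B'\subseteq Q$. We apply the two claims alternately, $s$ times each. The richness constants depend only on $s$ and $\gamma$, so all steps are valid for large $N$. The chosen points form a ladder. Since the sets are nested, its positive pairs lie in $P$ and its negative pairs in $Q$.
\end{proof}

\begin{lemma}\label{lem:product}
For all $d,s\in\mathbb{N}$, $\gamma>0$ and every finite set $\mathcal{C}$, there are $N_1,\dots,N_d$ with the following property, where $\mu=\bigotimes_i\mu_{N_i}$. Let $h$ be a $\mathcal{C}$-coloring of the generic pairs in $\prod_i[N_i]$, and let $u:\{\pm1\}^d\times\mathcal{C}\to[-1,1]$. Then there are ladders of length $s$, one per coordinate, and $F:\{\pm1\}^d\to\mathcal{C}$ such that $h=F\circ z$ on the product of the ladders and
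$$\E_zu(z,F(z))\geq\E_\mu u(z(a,b),h(a,b))-\gamma.$$
\end{lemma}
\begin{proof}
For $d=1$, apply Lemma~\ref{lem:ladder} to $v=u(z,h)$, with loss at most $\gamma$ and a large length. Color each pair of indices $j<l$ by $(h(a^l,b^j),h(a^j,b^l))$. Ramsey's theorem gives a monochromatic set $j_1<\dots<j_{2s}$. On the ladder $b^{j_1}<a^{j_2}<b^{j_3}<\dots<a^{j_{2s}}$, the color depends only on the type, and $u(\pm,F(\pm))\geq v_\pm$.

For $d>1$, choose $N_2,\dots,N_d$ by induction, for the color set $\mathcal{C}^2$ and loss $\gamma/2$. Let $\mathcal{C}'$ be the finite set of all $\mathcal{C}$-colorings of the generic pairs in these coordinates. Choose $N_1$ from the case $d=1$, for $\mathcal{C}'$ and loss $\gamma/2$.

Regard $h$ as a $\mathcal{C}'$-coloring of the pairs $(a_1,b_1)$, with payoff $u$ averaged over the other coordinates. We obtain a ladder in the first coordinate and two colorings $h_+,h_-\in\mathcal{C}'$. Now apply the induction hypothesis to the coloring $(h_+,h_-)$ and the payoff
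$$(z',(c_+,c_-))\mapsto\tfrac12\big[u((+,z'),c_+)+u((-,z'),c_-)\big].$$
Each of the two steps loses at most $\gamma/2$.
\end{proof}

\subsection{Lower bounds for linear and implicit models}

Let $\Phi(a,b)$ be a real matrix with rows and columns indexed by a grid. Its \emph{cube rank} $\crk\Phi$ is the largest rank of a set of columns of the form $\prod_i\{b_i,b_i'\}$. It is at most the rank and does not increase on subgrids. We need it because implicit models can have large rank but small cube rank. A \emph{subcube} of $\{\pm1\}^d$ is obtained by fixing some of the coordinates.

\begin{lemma}\label{lem:cubes}
For all $d,R\in\mathbb{N}$ there is $s$ with the following property. Let $\Phi$ be a matrix on $[s]^d\times[s]^d$ of rank at most $R$, and let $F:\{\pm1\}^d\to\{\pm1\}$ satisfy $F(z(a,b))\,\Phi(a,b)>0$ for all generic pairs. Then $\{\pm1\}^d$ can be partitioned into at most $\crk\Phi$ subcubes on each of which $F$ is constant.
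\end{lemma}
\begin{proof}
There are finitely many functions $F$ and values $r\leq R$ of the cube rank. So it suffices to fix $F$ and $r$, assume that such matrices with $\crk\Phi\leq r$ exist for arbitrarily large $s$, and find a partition into at most $r$ subcubes.

\emph{Step 1: limits of cross ratios.} Call $p=(a,b)$ and $p'=(a',b')$ \emph{separated} if $a_i,b_i,a_i',b_i'$ are distinct for each $i$. Their \emph{shape} records the order of these four numbers in every coordinate. Their \emph{crossed pairs} are $(a,b')$ and $(a',b)$, and their cross ratio is
$$G(p,p')=\frac{\Phi(a,b')\,\Phi(a',b)}{\Phi(a,b)\,\Phi(a',b')}.$$
It is unchanged when rows and columns are rescaled.

Partition the circle $\R\cup\{\infty\}$ into finitely many cells of diameter at most $1/t$. A tuple of $4$-subsets, one per coordinate, supports exactly one configuration of each shape. Color the tuple by the list of cells containing these cross ratios. The product Ramsey theorem gives a submatrix $\Phi_t$, which we index in increasing order by $\{-t,\dots,t\}^d$, on which the cell of $G$ depends only on the shape. Along a subsequence of $t$, we therefore have
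$$G_t(p,p')\to\Gamma(p,p')\in\R\cup\{\infty\}$$
for all separated $p,p'$ in $\mathbb{Z}^d$, with a limit that depends only on the shape. Below we use that the rank of a convergent sequence of matrices cannot increase in the limit.

\emph{Step 2: if $p$ and $p'$ have the same type, then $\Gamma(p,p')\in\{1,\infty\}$.} In each coordinate, the two intervals spanned by $p$ and $p'$ have the same orientation and are disjoint, crossing or nested. Let $k=R^2+2$. In these three cases, take the intervals $[2j,2j+1]$, $[j,k+j]$ or $[-j,j]$, for $j\in[k]$ listed in increasing or decreasing order. This yields pairs $p_j=(a^j,b^j)$ such that $(p_j,p_l)$ has the shape of $(p,p')$ for all $j<l$. The symmetric matrix
$$H_{jl}=\frac{\Phi_t(a^j,b^l)\,\Phi_t(a^l,b^j)}{\Phi_t(a^j,b^j)\,\Phi_t(a^l,b^l)}$$
is a rescaled entrywise product of two matrices of rank at most $R$, so its rank is at most $R^2$. If $\Gamma=\Gamma(p,p')$ is finite, $H$ tends to the matrix with $1$ on the diagonal and $\Gamma$ elsewhere. That matrix has rank at least $k-1>R^2$ unless $\Gamma=1$.

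Passing to the crossed pairs inverts $G$. Consequently,
\begin{equation}\label{eq:zeroone}
\text{if the crossed pairs of $p,p'$ have the same type, then }\Gamma(p,p')\in\{0,1\}.
\end{equation}

\emph{Step 3: classes of types.} Say that $p$ is \emph{inside} $p'$ if $a_i$ and $b_i$ lie strictly between $a_i'$ and $b_i'$ for all $i$. The shape is then determined by the type $y$ of $p$ and the type $z$ of $p'$, and both crossed pairs have type $z$. So we can write $\Gamma(p,p')=\Gamma_{yz}\in\{0,1\}$, and Step 2 forces $\Gamma_{zz}=1$. Let $C(z)=\{y:\Gamma_{yz}=1\}$, which contains $z$.

Fix $z$. For generic pairs in $\{-2,\dots,2\}^d$, define
$$\Psi_t(a,b)=\frac{1}{G_t((a,b),(3z,-3z))}=\frac{\Phi_t(a,b)\,\Phi_t(3z,-3z)}{\Phi_t(a,-3z)\,\Phi_t(3z,b)}.$$
This is a rescaling of $\Phi_t$, so it has the same cross ratios. On a pair of type $y$, it has sign $F(y)F(z)$, and
\begin{equation}\label{eq:gauge}
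\Psi_t\to1\ \text{ if }y\in C(z),\qquad|\Psi_t|\to\infty\ \text{ otherwise}.
\end{equation}
In particular, $F$ is constant on $C(z)$.

\emph{Step 4: $C(z)$ is a subcube.} Let $y,y'\in C(z)$, and let $v$ agree in each coordinate with $y$ or $y'$. Put $(u_i,u_i')=(2y_i,y_i')$ if $v_i=y_i$, and $(u_i,u_i')=(y_i,2y_i')$ otherwise. The pairs $(u,-u)$ and $(u',-u')$ are separated, have types $y$ and $y'$, and both their crossed pairs have type $v$. If $v\notin C(z)$, then Eq.~(\ref{eq:gauge}) sends their cross ratio to infinity, contradicting Eq.~(\ref{eq:zeroone}). So $C(z)$ is closed under mixing coordinates, and is the product of its projections.

\emph{Step 5: the distinct sets $C(z)$ form a partition.} Let $y\in C(z)$ and let $v$ be any type. The pair $(v,-v)$ is inside $(2y,-2y)$. Three of the four entries in their cross ratio have type $y$, and the entry of type $v$ is in the denominator. By Eq.~(\ref{eq:gauge}), $\Gamma_{vy}=1$ exactly when $v\in C(z)$. Hence $C(y)=C(z)$.

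\emph{Step 6: counting the parts.} By Step 5, the number of parts is the rank of $(\Gamma_{yz})$. This matrix is the limit of
$$G_t((y,0),(3z,-3z))=\frac{1}{\Phi_t(y,0)}\;\Phi_t(y,-3z)\;\frac{\Phi_t(3z,0)}{\Phi_t(3z,-3z)}.$$
The right side is a rescaled submatrix of $\Phi_t$ with columns $\{-3,3\}^d$, so its rank is at most $r$.
\end{proof}

\begin{lemma}\label{lem:grid}
For all $d,R\in\mathbb{N}$ and $\gamma>0$, there are a finite grid and a distribution $\mu$ on its generic pairs, with uniformly distributed type, such that every matrix $\Phi$ of rank at most $R$ without zero entries satisfies
$$\E_\mu\big[\chi(z(a,b))\sgn\Phi(a,b)\big]\leq2^{-d}\crk\Phi+\gamma.$$
\end{lemma}
\begin{proof}
Take $s$ from Lemma~\ref{lem:cubes}. Apply Lemma~\ref{lem:product} with $\mathcal{C}=\{\pm1\}$, $h=\sgn\Phi$ and $u(z,c)=\chi(z)c$. The left side is then at most $\E_z[\chi F]+\gamma$. The restriction of $\Phi$ to the ladders, indexed by $[s]^d\times[s]^d$, satisfies the hypothesis of Lemma~\ref{lem:cubes}. In the resulting partition, $\chi F$ sums to zero on every subcube with more than one point. Hence $\E_z[\chi F]\leq2^{-d}\crk\Phi$.
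\end{proof}

We now place this grid in our task at a random position and scale. Training coordinates closer to the threshold than this scale will move with the threshold, and the others will stay fixed.

\begin{lemma}\label{lem:transfer}
Fix $d,n,M,\kappa$ and $\gamma>0$. For all sufficiently large $T$ and all $n$-qubit encodings, the average classification error satisfies
\begin{align*}
1-2\varepsilon&\leq4^n\Big(\frac{1+\kappa}2\Big)^d+\gamma&&\text{for linear models},\\
1-2\varepsilon&\leq(M+1)\Big(1-\frac{(1-\kappa)^2}{4}\Big)^d+\gamma&&\text{for implicit models with $M$ samples}.
\end{align*}
\end{lemma}
\begin{proof}
Both families contain the constants. Each model is therefore a uniform limit from above of models with rational coefficients, and such limits preserve $\sgn f$. So the infima in Eq.~(\ref{eq:error}) may be taken over countable sets, and near-optimal coefficients can be chosen measurably. It suffices to bound $\E[g_{\bt}(\x)\sgn f(\x)]$ when the coefficients of $f$ are a measurable function of $\bt$ and the training inputs. We extend this function by zero to $\bt\notin[0,1]^d$.

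Condition on the set $E=\{i:x_i\neq\theta_i\}$ of the test input. For $E\neq\emptyset$, take the grid and distribution $\mu$ of Lemma~\ref{lem:grid} on the coordinates $E$, with $R=4^n$ and loss $\gamma/2$. Let $N$ bound the side lengths of all these grids. It does not depend on $T$ or on the encoding.

\emph{A random embedding.} For $i\notin E$, draw $\theta_i$ and the $x_i^{(m)}$ as in the task, and set $x_i=\theta_i$. For $i\in E$, independently draw $c_i$ uniform in $[0,1]$, $\lambda_i=e^{-t_i}$ with $t_i$ uniform in $[0,T]$, and offsets $\xi_i^{(m)}$ from Eq.~(\ref{eq:noise}). Call all these choices $\omega$. For grid points $a,b$ and $i\in E$, set
$$x_i(a)=c_i+\lambda_ia_i,\qquad\theta_i(b)=c_i+\lambda_ib_i,\qquad
x_i^{(m)}(b)=\begin{cases}\theta_i(b)+\xi_i^{(m)}&\text{if }|\xi_i^{(m)}|\leq\lambda_i,\\ c_i+\xi_i^{(m)}&\text{otherwise.}\end{cases}$$

\emph{Its distribution.} Fix a generic pair $(a,b)$. We claim that the joint law of $\bt(b)$, $\x(a)$ and the $\x^{(m)}(b)$ is within total variation distance $d(M+2)N/T$ of the law of the task, conditioned on $E$ and on the test offsets having signs $z(a,b)$. Coordinates are independent, so consider one $i\in E$.

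Given $\lambda_i$, the threshold $\theta_i(b)$ and the $M$ differences $x_i^{(m)}(b)-\theta_i(b)$ are independent. The threshold is a uniform variable shifted by at most $\lambda_iN$. Undoing this shift costs at most $N\,\E\lambda_i\leq N/T$ in distance.

Each difference has the law of Eq.~(\ref{eq:noise}), except that the part with density $(1-\kappa)/(2T|u|)$ on $\lambda_i<|u|\leq1$ is shifted by $-\lambda_ib_i$. Extended by zero, this density is a function of variation at most $2/(T\lambda_i)$. The shift changes it by at most $2N/T$ in $L^1$, so undoing it costs at most $N/T$ per sample.

After these replacements, $\lambda_i$ is independent of the other variables. The test offset has magnitude $\lambda_i|a_i-b_i|$. Replacing it by $\lambda_i$ shifts $t_i$ by at most $\ln N$, at a cost of at most $N/T$. This proves the claim.

\emph{Its rank.} Fix $\omega$. Let $\Phi(a,b)$ be the value at $\x(a)$ of the model chosen for $\bt(b)$ and the $\x^{(m)}(b)$. Add a small positive constant, which removes zero entries and preserves all signs. Each column is still a linear model, so $\crk\Phi\leq\operatorname{rank}\Phi\leq4^n$.

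For implicit models, $\x^{(m)}(b)$ depends only on the $b_i$ with $i\in I_m=\{i\in E:|\xi_i^{(m)}|\leq\lambda_i\}$. It takes at most $2^{|I_m|}$ values on a cube of columns. Equation~(\ref{eq:implicit}) then gives $\crk\Phi\leq1+\sum_m2^{|I_m|}$.

\emph{Averaging.} Let $r=4^n$ for linear models and $r=1+\sum_m2^{|I_m|}$ for implicit models. Since $g_{\bt(b)}(\x(a))=\chi(z(a,b))$ and the type is uniform under $\mu$, Lemma~\ref{lem:grid} and the claim give
$$\E[g_{\bt}(\x)\sgn f(\x)\mid E]\leq2^{-|E|}\,\E_\omega r+\frac\gamma2+\frac{2d(M+2)N}{T}.$$
This also holds for $E=\emptyset$, because $r\geq1$. For large $T$, the last term is at most $\gamma/2$.

Each coordinate lies in $E$ independently with probability $1-\kappa$, so $\E\,2^{-|E|}=((1+\kappa)/2)^d$. Each $i\in E$ lies in $I_m$ independently with probability $(1+\kappa)/2$, so
$$\E\,2^{-|E|}\leq\E\,2^{|I_m|-|E|}=\Big(\kappa+(1-\kappa)\frac{3+\kappa}4\Big)^d=\Big(1-\frac{(1-\kappa)^2}4\Big)^d.$$
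Both bounds follow.
\end{proof}

\subsection{Upper bound for data re-uploading models}

We multiply small angles by taking group commutators, in the spirit of Barrington's theorem \cite{barrington89}.

\begin{lemma}\label{lem:circuit}
There is a single-qubit re-uploading model $f_{\bm\vartheta}$ with fewer than $2d^2$ encoding gates such that $f_{\bm\vartheta}(\x)$ is a positive multiple of $\prod_i(x_i-\vartheta_i)$ whenever $\|\x-\bm\vartheta\|_\infty\leq2$.
\end{lemma}
\begin{proof}
For a Pauli matrix $P$, let $W_{\{i\},P}(\bm u)=e^{-\ii u_iP/2}$. Split a larger index set $S$ as evenly as possible into $S'$ and $S''$. Let $(P',P'',P)$ be a cyclic permutation of $(X,Y,Z)$, and put
$$W_{S,P}=UVU^\dagger V^\dagger,\qquad U=W_{S',P'},\quad V=W_{S'',P''}.$$
We claim that $W_{S,P}=I+(\prod_{i\in S}u_i)H_{S,P}(\bm u)$, with $H_{S,P}$ continuous and $H_{S,P}(0)=-\ii P/2$. This is clear for singletons. The induction step follows from $W_{S,P}-I=[U-I,V-I]\,U^\dagger V^\dagger$ and $[-\ii P'/2,-\ii P''/2]=-\ii P/2$.

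For $W=W_{[d],Y}$, we obtain $\langle0|W^\dagger XW|0\rangle=\psi(\bm u)\prod_iu_i$, where $\psi$ is continuous and $\psi(0)=\langle0|[X,-\ii Y/2]|0\rangle=1$. Choose $\eta>0$ with $\psi>0$ on $[-2\eta,2\eta]^d$, and set $u_i=\eta(x_i-\vartheta_i)$. Every factor $e^{\pm\ii u_iP/2}$ is one gate $R_z(\eta x_i)$ between data-independent gates. Each index occurs at most $2^{\lceil\log d\rceil}<2d$ times.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Part (i) is trivial for $n\geq d$, and part (ii) is trivial for $M\geq2^d$. Finitely many pairs $(n,M)$ remain. Take $T$ large enough that Lemma~\ref{lem:transfer} applies to all of them. Rearranging its inequalities gives (i) and (ii).

For (iii), split the $M=2\lceil\kappa^{-1}\ln(2d/\delta)\rceil$ samples into halves. A given half contains no sample with $x_i=\theta_i$ with probability at most $e^{-\kappa M/2}\leq\delta/(2d)$. So with probability at least $1-\delta$, each $\theta_i$ appears at least twice in coordinate $i$. Almost surely no other value repeats, and the learner finds $\bt$ by sorting. It sets $\vartheta_i=\theta_i-e^{-T}/2$. On the support of the input distribution, $x_i-\vartheta_i$ is nonzero, has the sign of $x_i-\theta_i$, and has magnitude at most $2$. By Lemma~\ref{lem:circuit}, the error is zero.
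\end{proof}

\subsection{Tightness of the qubit bound}

Let $n=\lceil d/2\rceil$. Assign distinct non-identity $n$-qubit Pauli strings $P_S$ to the nonempty sets $S\subseteq[d]$. All inputs satisfy $\|\x\|_\infty\leq2$, so
$$\rho(\x)=2^{-n}\Big(I+3^{-d}\sum_{S\neq\emptyset}P_S\prod_{i\in S}x_i\Big)$$
is a state. Its linear models are all multilinear polynomials in $\x$. These include $\prod_i(x_i-\theta_i+e^{-T}/2)$, which has error zero. Hence the coefficient $1/2$ approached in Theorem~\ref{thm:class}(i) cannot be improved for this task.

\end{document}
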